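# Which tilts can a diffusion model sample? A classification for learned scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion guidance was designed to sample a prior tilted by a power of a likelihood. Chidambaram, Gatmiry, Chen, Lee and Lu proved that it does not, and asked when some other algorithm can, given the likelihood and estimated scores of the prior. We answer this question for algorithms that must work for every prior from $L^2$-accurate scores. For data on a grid, any likelihood and any guidance weight, polynomially many score queries suffice if and only if the tilted likelihood and isotropic Gaussian noise can simulate each other up to polynomial factors. The same theorem holds for autoregressive and masked diffusion models, with their training corruption in place of Gaussian noise.

We also solve two families explicitly. Posterior sampling from linear measurements with singular values $a_1,\dots,a_d$ has complexity $\exp\Theta(\min_\tau\sum_i\log\cosh(\operatorname{arsinh}a_i-\tau))$, up to polynomial factors. Among nontrivial pixelwise likelihoods, only Gaussian noise with guidance weight zero is tractable, and all other cases are exponentially hard. The lower bounds are unconditional.

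## 1 Introduction

Suppose a diffusion model has been trained on a distribution $p$, and we receive a label or measurement $z$ with known likelihood $p(z\mid x)$. Guidance with weight $w\ge0$ [7, 10] aims at the tilted distribution
$$p^{z,w}(x)\propto p(x)\,p(z\mid x)^{1+w}.$$
At $w=0$ this is the posterior. Chidambaram et al. [6] showed that guidance misses the tilt even in one dimension, and that small score errors in the tails can derail it. They close by asking in which settings the true tilt can be sampled from the likelihood and estimated prior scores.

Unconditional diffusion sampling works for essentially any prior, and needs only the mean-square accuracy that training aims for [2, 5]. We hold tilted sampling to the same standard:

> *For which likelihoods can the tilt be sampled efficiently from $L^2$-accurate scores, whatever the prior?*

**A motivating example.** Take a prior on $\{0,1\}^d$. If $z$ is $x$ plus Gaussian noise, we sample the posterior by starting the reverse diffusion at $z$. Now let $z$ be $x$ with each bit flipped with probability $0.1$. In both cases the likelihood is proportional to $e^{\langle\theta(z),x\rangle}$, so with exact scores both problems take polynomial time [13]. With $L^2$-accurate scores, we prove that the second needs $e^{\Omega(d)}$ queries, even if the error is exponentially small.

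The answer therefore cannot be read off the shape of the functions $x\mapsto p(z\mid x)$. It depends on the whole channel from $x$ to $z$.

**Theorem 1** (General likelihoods, informal; see Theorem 4). *For data in $\{0,\dots,q-1\}^d$, any likelihood and any $w\ge0$, the following are equivalent.*

1. *For every prior, the tilt at a typical label can be sampled with polynomially many queries to scores with inverse-polynomial $L^2$ error.*
2. *After rescaling by a function of $z$, the tilted likelihood dominates the original one, and it and an isotropic Gaussian channel simulate each other up to polynomial factors.*

The second condition mentions no prior, score or algorithm. For $w=0$ it says roughly that the problem is Gaussian denoising, give or take logarithmically many bits. When it holds, a single round of importance resampling succeeds. When it fails, so does every adaptive algorithm.

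**Theorem 2** (Linear measurements, informal; see Theorem 5). *Let $z=Ax+\xi$ with standard Gaussian noise, and let $A$ have singular values $a_1,\dots,a_d$. Over priors with bounded second-moment matrix, the complexity of posterior sampling is $e^{\Theta(\Delta(A))}$ up to polynomial factors, where*
$$\Delta(A)=\min_{\tau\ge0}\sum_{i=1}^d\log\cosh(\operatorname{arsinh}a_i-\tau).$$

For example, observing $m$ of $d$ coordinates with gain $a$ gives $\Delta\asymp\min(m,d-m)\log(1+a^2)$. If all singular values lie in $[1,2]$, the problem is polynomial exactly when their standard deviation is $O(\sqrt{\log d/d})$.

**Theorem 3** (Pixelwise likelihoods, informal; see Theorem 6). *Pass each coordinate independently through a fixed channel that reveals something, but not everything. If $w=0$ and the channel is equivalent to additive Gaussian noise, the complexity is polynomial. In every other case it is $e^{\Omega(d)}$.*

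### 1.1 Related work

**Comparison to Gupta et al. [9].** Assuming one-way functions, they construct a prior and a noisy inpainting measurement for which posterior sampling takes superpolynomial time. They also analyze rejection sampling, at a cost exponential in the number of measurements. We use essentially their notions of score error and sampling error, and we classify all measurements. Their hard prior has scores computed by a small network. Our lower bounds need no assumption, but they treat the score as a black box.

**Comparison to Moitra, Risteski and Rohatgi [13, 14].** With exact scores, they sample linear tilts and, through log-sum-exp envelopes, tilts by low-dimensional convex rewards. They also prove hardness for some quadratic rewards. They leave the effect of score error open. Our results determine that effect for likelihood tilts at typical labels. The example above shows that even linear tilts do not survive it.

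**Restricted priors.** Bruna and Han [4] handle linear measurements under a condition linking the operator to the prior. Xun, Gupta and Price [18] handle log-concave priors with $L^4$-accurate scores. These results are complementary to ours.

**Techniques.** Xun and Price [19] prove an $\widetilde\Omega(\sqrt d)$ query lower bound for unconditional sampling. We borrow their use of a random set of atoms hidden behind the score of a smooth distribution, a form of random coding. Our sampler uses the trajectory density estimator of [15, 17], in the spirit of pseudo-marginal methods [1], and the discretization argument of [16]. Our notion of equivalence is a quantitative relaxation of Blackwell's [3].

## 2 Preliminaries and proof overview

### 2.1 Technical preliminaries

The letters $c,C$ denote positive absolute constants that may change, and $\xi$ is a standard Gaussian vector. We write $p[F]=\int F\,dp$, and $\|\cdot\|_1$ for the $L^1$ norm of a signed measure. All sets and functions are measurable.

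**Likelihoods.** Let $\ell_z(x)$ be the density of the label $z$ given $x$, with respect to a $\sigma$-finite measure $dz$ on a standard Borel space. Put $f_z=\ell_z^{1+w}$. Under a prior $p$, the label has density $p[\ell_z]$ and
$$p^{z,w}(dx)=f_z(x)\,p(dx)/p[f_z].$$
If $p[f_z]=0$, set $p^{z,w}=p$.

**Score estimates.** A query is a pair $v=(\sigma,u)$. Let $\varphi_v(x)$ be the density of $x+\sigma\xi$ at $u$, and let $p_\sigma(u)=p[\varphi_v]$. Tweedie's formula gives
$$-\sigma\nabla\log p_\sigma(u)=\mathbb E[\xi\mid X+\sigma\xi=u].$$
An estimate $\hat m(v)$ is *$\varepsilon$-accurate* if it is within $\varepsilon$ of this function in $L^2(p_\sigma)$ for every $\sigma>0$.

**Samplers.** A sampler knows $\ell$ and $w$. It receives $Z\sim p[\ell_z]dz$, queries $\hat m$ adaptively, and outputs $\hat X$. We consider two settings, each with a size parameter $L\ge4$.

- *Grid.* Every prior on a set $\mathcal X\subseteq\{0,\dots,q-1\}^d$, $q\ge2$, is admissible, and $L=2dq$. The error is $\mathbb E\,\mathrm{TV}(\mathrm{Law}(\hat X\mid Z),p^{Z,w})$.
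- *Linear.* Here $z=Ax+\xi$ and $w=0$. Every prior on $\mathbb R^d$ with $\mathbb EXX^\top\preceq2I$ is admissible. We fix a resolution $r>0$ and put $L=2+d+\|A\|+1/r$. The error is the infimum of $\mathbb P(|\hat X-X^*|>r)$ over couplings in which $X^*\sim p^{Z,w}$ given $Z$.

On the grid we put $r=1/L$, so that a ball of radius $r$ holds at most one grid point. In both settings $\mathbb E|X|^2\le L^2$.

The complexity $\mathsf Q(\delta)$ is the least integer $Q\ge1$ for which some $Q$-query sampler has error at most $\delta$, for every admissible prior and every $1/Q$-accurate estimate.

**Equivalence to Gaussian noise.** A *Gaussian channel* draws $\sigma$ from a fixed law $\rho$ on $[0,\infty)$ and outputs $v=(\sigma,x+\sigma\xi)$. Its output law is $\varphi_v(x)\,dv$, where $dv=\rho(d\sigma)du$. We allow $\sigma=0$ on the grid; then $du$ is counting measure and $\varphi_v(x)=\mathbf 1\{u=x\}$.

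**Definition.** A *$(\kappa,\delta)$-equivalence* consists of a Gaussian channel, Markov kernels $K(dv\mid z)$ and $K'(dz\mid v)$, a rescaling $h_z(x)=\chi(z)f_z(x)$ with $\chi\ge0$, and measures $\Lambda_x(dz,dv)$, such that for every $x$:

- **(E1)** $\Lambda_x\le\kappa\,h_z(x)\,dz\,K(dv\mid z)$ and $\Lambda_x\le\kappa\,\varphi_v(x)\,dv\,K'(dz\mid v)$.
- **(E2)** The $z$-marginal of $\Lambda_x$ is at most $h_z(x)\,dz$, and the difference has mass at most $\delta$.
- **(E3)** $\int(\ell_z(x)-h_z(x))_+\,dz\le\delta$.

Let $\kappa(\delta)$ be the infimum of the $\kappa\ge1$ for which one exists.

To read this, take $w=0$ and $h=\ell$. Then $\Lambda_x$ produces a label together with a noisy copy of $x$. By (E1), either can be guessed from the other, without knowing $x$, at the price of a factor $\kappa$. For instance, a Gaussian observation together with any side label taking $n$ values has $\kappa\le n$. So does a Gaussian observation of $Ox$, where $O$ is drawn at random from $n$ known orthogonal maps.

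### 2.2 Intuition for the classification

A diffusion model can denoise a point $u$ and estimate its density. So we guess $v$ from $z$, denoise it, and reweight. The first inequality in (E1) makes the guess useful often enough. The second bounds the weights, and ensures that useful guesses lie where the model was trained.

For the converse, add to a prior $\mu$ a random set of $N$ atoms drawn from $\mu$. Choose $N$ so that a few atoms carry a noticeable part of the tilt. An accurate estimate needs to reveal an atom only at queries that are typical and that give it large posterior weight. A successful sampler must therefore turn labels into typical queries whose posteriors overlap the tilt. This is a fractional matching between labels and queries, and its two disintegrations are $K$ and $K'$. A minimax argument then removes the dependence on $\mu$.

## 3 General likelihoods

**Theorem 4** (Classification on the grid). *For every likelihood on $\mathcal X$, every $w\ge0$ and every $k\ge1$:*

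1. *If $\kappa(\delta)\le(L/\delta)^k$ for all $\delta\in(0,1)$, then $\mathsf Q(\delta)\le(L/\delta)^{Ck}$ for all $\delta\in(0,1)$.*
2. *If $\mathsf Q(\delta)\le(L/\delta)^k$ for all $\delta\in(0,1)$, then $\kappa(\delta)\le(L/\delta)^{Ck^3}$ for all $\delta\in(0,1)$.*

Since $k$ may grow with $d$, the theorem also characterizes quasipolynomial complexity. Its proof is assembled at the end of this section.

### 3.1 Constructing the sampler

Below, $dx$ is counting measure on the grid and Lebesgue measure otherwise.

**Lemma 1** (Denoising with a density estimate). *Let $p$ be a prior on the grid and $\eta\in(0,1)$. Given any $v$, with $(L/\eta)^C$ queries to an $(\eta/L)^C$-accurate estimate, one can draw a point from a law $\hat p(\cdot\mid v)$ and an independent number $\Theta\ge0$ such that, for every $\sigma\ge0$,*
$$\int\mathbb E[\Theta\mid v]\,du\le1,\qquad \iint\mathbb E\big|\Theta\,\hat p(x\mid v)-p(x)\varphi_v(x)\big|\,dx\,du\le\eta.\tag{1}$$
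*In the linear setting, the same holds for $\sigma>0$ with $p$ replaced in (1) by $p'=p*N(0,L^{-12}I)$.*

*Proof.* Take levels $\sigma_0<\dots<\sigma_n$ with $\sigma_{j+1}^2\le(1+a)\sigma_j^2$, and let $X,U_0,\dots,U_n$ be the forward noising chain. Put $\gamma_j=\sigma_j^{-2}$ and $\theta_j=\sigma_j^2/\sigma_{j+1}^2$. Given $X$ and $U_{j+1}$,
$$U_j\sim N\big(\theta_jU_{j+1}+(1-\theta_j)X,\ \sigma_j^2(1-\theta_j)I\big).$$
The *model chain* starts from $N(0,\sigma_n^2I)$. It uses this transition with $X$ replaced by $\hat D=U_{j+1}-\sigma_{j+1}\hat m(\sigma_{j+1},U_{j+1})$.

Let $e_j=\mathbb E|X-\mathbb E[X\mid U_j]|^2\le d/\gamma_j$. The expected KL divergence from the true reverse step to the model step is
$$\tfrac12(\gamma_j-\gamma_{j+1})\,\mathbb E|X-\hat D|^2-I(X;U_j\mid U_{j+1}).$$
For an $\varepsilon$-accurate estimate, $\mathbb E|X-\hat D|^2\le e_{j+1}+\varepsilon^2/\gamma_{j+1}$. The derivative of the mutual information in $\gamma$ is half the minimum mean-square error [8], so the last term is at least $(\gamma_j-\gamma_{j+1})e_j/2$. The step therefore costs at most $\frac a2\big(\gamma_{j+1}(e_{j+1}-e_j)+\varepsilon^2\big)$. Summation by parts bounds the divergence between the two chains by
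$$\frac{L^2}{2\sigma_n^2}+\frac{ad(1+na)}2+\frac{na\varepsilon^2}2.$$

On the grid take $\sigma_0=\eta/(20L)$, and let the model output $U_0$ rounded to integers. In the true chain, rounding fails to return $X$ with probability at most $4d\sigma_0^2$. In the linear setting take $\sigma_0=L^{-6}$ and output $U_0$, whose true law is $p'$. Level $\sigma$ for $p'$ is then level $(\sigma_0^2+\sigma^2)^{1/2}$ of the chain. Choose $a$, $\varepsilon$ and $1/\sigma_n$ equal to $(\eta/L)^C$, so that $na=O(\log(L/\eta))$. By Pinsker's inequality, the true and model joint laws are within $\eta/2$ in $L^1$.

Insert the requested level into the chain. If it exceeds $\sigma_n$, start there from a centered Gaussian and take one step with $\hat D=0$; the divergence is unchanged. If it is below $\sigma_0$, add a last step with $\hat D$ equal to the rounding of $U_0$, and round the result. This adds at most $\eta/2$ to the $L^1$ error.

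Given $v$, let $\hat p(\cdot\mid v)$ be the output law of the model run downward from $u$. Independently, run the forward chain upward from $u$. Let $\Theta$ be the model density of this upward path, including $u$, divided by its forward density given $u$. Then $\mathbb E[\Theta\mid v]$ is the model density of $u$. The double integral in (1) is the $L^1$ distance between the two laws of the clean point and the upward path. ∎

**Lemma 2** (Resampling). *Suppose a $(\kappa,\delta)$-equivalence is given, where the two bounds by $\delta$ need only hold on average over $x\sim p$. Suppose also that (1) holds with $\eta=\delta/\kappa$. Then $n=\lceil\kappa^3/\delta^2\rceil$ calls to Lemma 1 give a sampler for $p^{Z,w}$ with expected total variation error at most $6\delta$.*

*Proof.* By (E1) we can write
$$\Lambda_x=\lambda(x,z,v)\,h_z(x)\,dz\,K(dv\mid z)=\varphi_v(x)\,dv\,D_{x,v}(dz),$$
with $\lambda\le\kappa$ and $D_{x,v}\le\kappa K'(\cdot\mid v)$. Set both to zero if $\varphi_v(x)=0$ or $x$ lies outside the data space.

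Given $z$, draw $n$ independent tuples $(v_j,x_j,\Theta_j)$, with $v_j\sim K(\cdot\mid z)$ and $(x_j,\Theta_j)$ from Lemma 1. Output $x_j$ with probability proportional to
$$W_j=\Theta_j\,\lambda(x_j,z,v_j)\,h_z(x_j)/\varphi_{v_j}(x_j).$$
If all weights vanish, output any point.

Let $H(z)=p[h_z]$, and let $\mathrm{err}(z)$ be the error at $z$. By (E3), the expected error is at most $\delta+\int H(z)\,\mathrm{err}(z)\,dz$. Let $F(d\theta\mid v)$ be the law of $\Theta$, and define measures on tuples $(x,z,v,\theta)$ by
$$\Pi=p(x)\varphi_v(x)\,dx\,dv\,D_{x,v}(dz)F(d\theta\mid v),\qquad \hat\Pi=\theta\,\hat p(x\mid v)\,dx\,dv\,D_{x,v}(dz)F(d\theta\mid v).$$
They have the following properties.

- The mass of $\Pi$ is at most $\kappa$. By (E2), its $(x,z)$-marginal is at most $H(z)\,dz\,p^{z,w}(dx)$ and falls short by mass at most $\delta$.
- By (1), $\|\Pi-\hat\Pi\|_1\le\kappa\eta=\delta$.
- $\hat\Pi$ is $dz$ times the law of one proposal, weighted by $W$. Its $z$-marginal is thus $\hat H(z)=\mathbb E[W_1\mid z]$, and $\int(\hat H-H)_+\,dz\le\delta$.
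- $\int(W/H)\,d\Pi\le\kappa^2$. To see this, bound $\lambda$ by $\kappa$ and $D_{x,v}$ by $\kappa K'$, integrate $p(x)h_z(x)/H(z)$ over $x$, and apply (1).

By Jensen's inequality, given $z$, the selected tuple lies in a set $E$ with probability at least
$$n\,\mathbb E\frac{W_1\mathbf 1_E}{W_1+\dots+W_n}\ge\mathbb E\frac{W_1\mathbf 1_E}{W_1/n+\hat H(z)}.$$
Put $t=\kappa^2/\delta$ and use $1/y\ge1-(y-1)_+$. Then $H(z)\,dz$ times the law of the selected tuple dominates
$$(\Pi\wedge\hat\Pi)\cdot\mathbf 1\{W\le tH\}\cdot\big(1-t/n-(\hat H/H-1)_+\big)_+.$$
This measure is also at most $\Pi$. Its mass falls short of that of $\Pi$ by at most $\delta+\kappa^2/t+\kappa t/n+\delta\le4\delta$. Hence $\int H\,\mathrm{err}\le5\delta$. ∎

This sampler is also efficient in time whenever $K$ can be sampled and the weights can be evaluated efficiently.

### 3.2 What an accurate estimate can hide

Fix $Q$ and put $B=10dQ$. Let $g_v(x)$ be the projection of $(u-x)/\sigma$ onto the ball of radius $B$. For a finite measure $\nu$, put
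$$m_\nu(v)=\nu[g_v\varphi_v]/\nu[\varphi_v],\qquad 0/0=0.$$
Since $\mathbb E|\xi|^4\le3d^2$, the function $m_p$ is $1/(5Q)$-accurate for $p$.

For vectors $a,a'$ and scalars $b,b'$ with $|a|\le Bb$ and $|a'|\le Bb'$,
$$b\,\big|a/b-a'/b'\big|^2\le2B\big(|a-a'|+B|b-b'|\big).\tag{2}$$
In particular, changing the joint law of $(X,U)$ by $\eta$ in $L^1$ changes the conditional mean of $g$ by at most $2B\sqrt\eta$, in $L^2$ of either law.

**Lemma 3** (Continuity). *On the grid, suppose a sampler, with any number of queries, has error at most $\delta$ for all priors and all $1/Q$-accurate estimates. If $\mathrm{TV}(p,p')\le\delta(LQ)^{-C}$, then $\mathbb E\,\mathrm{TV}(p^{Z,w},p'^{Z,w})\le3\delta$ for $Z\sim p[\ell_z]dz$.*

*Proof.* By (2), $m_p$ is $1/Q$-accurate for both priors. Run the sampler with this estimate. The two label laws are within $\delta$ in total variation, so the triangle inequality gives the claim. ∎

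The next lemma is the source of all our query lower bounds. For a prior $\mu$, define
$$S_z=\frac{f_z}{\mu[f_z]},\qquad R_v=\frac{\varphi_v}{\mu[\varphi_v]},\qquad P^w(dx,dz)=\mu[\ell_z]\,dz\,\mu^{z,w}(dx).$$
For a set $T$ of pairs $(x,z)$, write $T_z=\{x:(x,z)\in T\}$. Let $\mu_N$ be the empirical measure of independent draws $X_1,\dots,X_N$ from $\mu$.

**Lemma 4** (Hidden atoms). *Let $\omega\in(0,1)$ and $M=(LQ/\omega)^{C_0}$, with $C_0$ a large absolute constant. There is a set $\mathcal S$ of at most $M$ positive noise levels, depending only on $d,L,Q$, for which the following holds.*

*Suppose $p=\frac12\mu+\frac12\mu_N$ is admissible with probability at least $1-\omega$. Let $G$ be a set of pairs $(x,v)$ that has probability at least $1-1/M$ under $X\sim\mu$, $U=X+\sigma\xi$, for each $\sigma\in\mathcal S$. Call a set a window if it is a ball of radius $r$ or has the form*
$$V_v=\{x:(x,v)\in G,\ R_v(x)\ge N/M\},\qquad\sigma\in\mathcal S.$$
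*Let $T$ satisfy one of these conditions, for all $z$ and all windows $V$:*

- **(A)** *$S_z\le N$ on $T_z$, and $N\mu(T_z\cap V)\le\alpha$.*
- **(B)** *$w=0$, $S_z\ge N$ on $T_z$, and $\mu^{z,0}(T_z\cap V)\le\alpha$.*

*If $\mathsf Q(\delta)\le Q$, then $\delta\ge P^w(T)/6-2(Q+1)\alpha-2\omega$.*

*Proof.* *Step 1: the estimate.* Let $\mathcal S$ be a geometric grid of ratio $1+a$, where $a=(LQ)^{-C}$, covering $[1/(LB),LQ]$. For $\sigma\in\mathcal S$, answer $\hat m(v)=m_{\nu_v}(v)$, where
$$\nu_v=\tfrac12\mu+\tfrac12\,\mu_N|_{V_v}+\tfrac12\,\mu|_{\{R_v<N/M\}}.$$
This differs from $p$ in two ways. Atoms with $R_v\ge N/M$ and $(x,v)\notin G$ are dropped. Atoms with $R_v<N/M$ are replaced by their average. The contribution of the latter to $\mu_N[\varphi_v]$ has variance at most
$$N^{-1}\mu\big[\varphi_v^2\,\mathbf 1\{R_v<N/M\}\big]\le\mu[\varphi_v]^2/M.$$
For $\mu_N[g_v\varphi_v]$ the bound is $B^2$ times larger. Integrating (2) over $u$ gives
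$$\mathbb E\|\hat m-m_p\|^2_{L^2(p_\sigma)}\le2B^2(M^{-1}+M^{-1/2}).$$
Sum over $\mathcal S$ and apply Markov's inequality. For large $C_0$, with probability at least $1-\omega$, all these norms are at most $1/(4Q)$.

We answer the remaining queries as follows.

- Between grid levels, use the answer at the nearest level and the same $u$. Changing the level moves $g$ by at most $aB$, and moves the joint law by at most $Ca\sqrt d$ in $L^1$. By (2), the extra error is at most $1/(4Q)$.
- For $\sigma>LQ$, answer $u/\sigma$. The total error is at most $L/\sigma$.
- For $\sigma<1/(LB)$, answer $m_\nu(v)$, where $\nu$ is $p$ restricted to the ball of radius $r$ about $u$. This discards joint mass at most $\mathbb P(|\xi|>B)\le3d^2/B^4$, so the distance from $m_p$ is at most $1/(2Q)$.

Thus, except with probability $2\omega$, the prior $p$ is admissible and $\hat m$ is $1/Q$-accurate for it.

*Step 2: one atom.* Suppose that, given $Z$, the atom $X_j$ has law $\pi_Z$ and is independent of the other atoms. Deleting $X_j$ from the construction changes the answer to a query only if $X_j$ lies in one window determined by that query.

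Run the sampler with $X_j$ deleted. Given $Z$, its queries and output are independent of $X_j$. With the same random choices, the real run is identical unless $X_j$ lies in one of the $Q$ windows queried. Adding the ball around the output gives
$$\mathbb P\big(X_j\in T_Z,\ |\hat X-X_j|\le r\big)\le(Q+1)\sup_{z,V}\pi_z(T_z\cap V).\tag{3}$$

*Step 3: all atoms.* Call $X_j$ *wanted* if $X_j\in T_Z$. With probability $1/2$ the label comes from the component $\mu$, and is then independent of the atoms.

In case (A), restrict to this event. Given $z$, the expected mass that $p^{z,w}$ puts on wanted atoms is at least
$$\mathbb E\,\frac{S_z(X_1)\mathbf 1\{X_1\in T_z\}}{1+N^{-1}\sum_jS_z(X_j)}\ge\frac{\mu^{z,w}(T_z)}3.$$
Here we used $S_z(X_1)\le N$ and Jensen's inequality in $X_2,\dots,X_N$. So, with probability at least $P^w(T)/6$, the event occurs and an exact sample is a wanted atom. By (3), the probability that it occurs and $\hat X$ is within $r$ of a wanted atom is at most $(Q+1)\alpha$.

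In case (B), an exact sample and the label have the same joint law as the source point and the label. So an exact sample is a wanted atom with probability at least $P^0(T)/2$. If an atom generated the label, apply (3) to it with $\pi_z=\mu^{z,0}$. Apply (3) to every other atom with $\pi_z=\mu$, and note that $N\mu(T_z\cap V)\le\mu^{z,0}(T_z\cap V)$. Then $\hat X$ is within $r$ of a wanted atom with probability at most $2(Q+1)\alpha$.

In each case the error averaged over the atoms is at least the difference of the two probabilities. It is also at most $\delta+2\omega$. ∎

### 3.3 Extracting an equivalence from a sampler

In this subsection we work on the grid and assume $\mathsf Q(\delta)\le(L/\delta)^k$ for all $\delta$. Let $\mu$ have full support on $\mathcal X$. The first lemma produces the rescaling $\chi$. It is trivial when $w=0$.

**Lemma 5** (The normalizer). *For $\delta\in(0,1)$ there is $\Xi\le(L/\delta)^{Ck}$, independent of $\mu$, such that for $X\sim\mu$ with label $Z$,*
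$$\mathbb P\big(\mu[f_Z]>\Xi\,\mu[\ell_Z]\,\ell_Z(X)^w\big)\le\delta.$$

*Proof.* Suppose the event has probability more than $\delta$. The ratio $s=\ell_Z(X)/\mu[\ell_Z]$ is at most $1/\mu(X)$. It therefore exceeds $2|\mathcal X|/\delta$ with probability at most $\delta/2$. Split its range dyadically. We obtain an integer $N$ and a subevent $T$, of probability at least $t=(\delta/L)^C$, on which $s\le4N$, and also $s\ge2N$ unless $N=1$.

Draw $\mu_N$, and generate $Z$ from $X_1$. Condition on $(X_1,Z)\in T$. By Markov's inequality, with probability at least $1/2$ we have $\sum_{j>1}\ell_Z(X_j)\le\ell_Z(X_1)$. Since $w\ge0$, the same then holds for $f_Z$. Consequently
$$\mu_N^{Z,w}(X_1)\ge\tfrac12,\qquad \mu_N[f_Z]\le\frac{2f_Z(X_1)}N\le\frac{8\mu[f_Z]}\Xi,\qquad \mu^{Z,w}(X_1)\le\frac1\Xi.$$
Let $p'=(1-\eta)\mu_N+\eta\mu$ with $\eta=36/\Xi$. Then
$$p'^{Z,w}(X_1)\le\frac{\mu_N[f_Z]}{\eta\,\mu[f_Z]}+\mu^{Z,w}(X_1)\le\tfrac14.$$
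So the tilts of $\mu_N$ and $p'$ are at expected distance at least $t/8$, although the priors are within $\eta$. For $\Xi=(L/\delta)^{Ck}$ this contradicts Lemma 3, applied with error $t/25$. ∎

**Lemma 6** (Matching labels to queries). *For $\gamma\in(0,1)$ there are $n\le(L/\gamma)^{Ck^2}$, a Gaussian channel, kernels $K,K'$ and a measure $\Gamma$ on triples $(x,z,v)$ such that*
$$\Gamma\le n\,P^w(x,dz)\,K(dv\mid z),\qquad\Gamma\le n\,\mu(x)\varphi_v(x)\,dv\,K'(dz\mid v).$$
*The $(x,z)$-marginal of $\Gamma$ is at most $P^w$ and has mass at least $1-\gamma$.*

*Proof.* Put $\omega=(\gamma/L)^{C_1k}$ with $C_1$ large, and $Q=\mathsf Q(\omega)$. Take $M$ and $\mathcal S$ from Lemma 4, and put $\beta=M^{-2}$. Write $\pi_z=\mu^{z,w}$ and $\pi_v=R_v\,\mu$. A *matching at level* $\sigma\in\mathcal S\cup\{0\}$ is a measure $J(dz,dv)$ whose marginals are at most the laws, under $\mu$, of the label and of $(\sigma,X+\sigma\xi)$.

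*Step 1: greedy covering.* We choose matchings $J_1,J_2,\dots$ and set
$$\Gamma_i=\mathbf 1_{T_i}(x,z)\,\min\{\pi_z(x),\pi_v(x)\}\,J_i(dz,dv),\qquad T_i=\Big\{\sum_{j<i}b_j<1\Big\}.$$
Here $b_j(x,z)\in[0,1]$ is the density of the $(x,z)$-marginal of $\Gamma_j$ with respect to $P^w$, and it vanishes off $T_j$. Continue as long as some matching gives $\Gamma_i$ mass at least $\beta^2$. Since $\sum_jb_j\le2$, we stop after $n\le2\beta^{-2}\le(L/\gamma)^{Ck^2}$ steps.

Let $\Gamma=\sum_i\Gamma_i/\max\{1,\sum_ib_i\}$. Let $\rho$ be the empirical law of the levels used, and let $K,K'$ be the two disintegrations of $n^{-1}\sum_iJ_i$. Bounding the minimum by $\pi_z(x)$ gives the first stated inequality, and bounding it by $\pi_v(x)$ gives the second. The $(x,z)$-marginal of $\Gamma$ is at most $P^w$, with equality off $T=T_{n+1}$. It remains to prove $P^w(T)\le\gamma$.

*Step 2: a vertex cover.* Put
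$$o(z,v)=\sum_{x\in T_z}\min\{\pi_z(x),\pi_v(x)\}.$$
Every matching has $\int o\,dJ<\beta^2$. Fix a level $\sigma$. Partition the labels into finitely many classes on which $T_z$ is constant and $\pi_z$ varies by at most $\beta$ in $L^1$. Partition the queries likewise, using $\pi_v$. Join two classes if they contain a pair with $o\ge3\beta$. Every pair from joined classes then has $o\ge\beta$.

Take a maximal fractional matching in this finite bipartite graph, with the class probabilities as vertex capacities. Spreading each edge weight over the product of the two conditional laws gives a matching $J$, so the total weight is at most $\beta$. By maximality, the saturated classes meet every edge. We obtain a set $A_\sigma$ of labels and a set $B_\sigma$ of queries, each of probability at most $\beta$, such that
$$o(z,v)<3\beta\qquad\text{whenever }z\notin A_\sigma,\ v\notin B_\sigma.\tag{4}$$
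At level $0$ this says that $\pi_z(x)<3\beta$ for $z\notin A_0$ and $x\in T_z\setminus B_0$.

*Step 3: the uncovered set is small.* Suppose $P^w(T)>\gamma$. Remove three kinds of pairs from $T$.

- Pairs with $z$ in some $A_\sigma$. These have mass at most $(M+1)\beta\le\omega$.
- Pairs with $x\in B_0$ or $\mu(x)\le\beta/|\mathcal X|$. These points have $\mu$-mass at most $2\beta$. Apply Lemma 3 to $\mu$ and to $\mu$ conditioned to avoid them. It shows that these pairs have mass at most $3\omega$.
- Pairs with $S_z(x)<\gamma/8$. These have mass at most $\gamma/8$.

Mass at least $\gamma/2$ remains, and on it $\gamma/8\le S_z\le|\mathcal X|M^2$. Split this range dyadically. We find an integer $N$ and a subset $T'$ on which $\gamma N/8\le S_z\le N$, with
$$P^w(T')\ge\frac{\gamma}{2\big(2+\log_2(|\mathcal X|M^2)\big)}>24\omega.$$
The last inequality holds for large $C_1$, because $\log M=O(C_1k^2\log(L/\gamma))$.

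Let $G=\{(x,v):v\notin B_\sigma\}$. On $T'_z$ we have $N\mu(x)\le(8/\gamma)\pi_z(x)\le M\pi_z(x)$. On $V_v$ we have $N\mu(x)\le M\pi_v(x)$. By (4), every window satisfies $N\mu(T'_z\cap V)\le3M\beta=3/M$; for balls, use level $0$. Case (A) of Lemma 4 now gives
$$\omega>4\omega-6(Q+1)/M-2\omega\ge\omega,$$
a contradiction. ∎

*Proof of Theorem 4.* Lemmas 1 and 2 give $\mathsf Q(6\delta)\le(L\kappa(\delta)/\delta)^C$, which proves part 1.

For part 2, fix $\mu$ of full support. Take $\Xi$ from Lemma 5 with $\delta/8$ in place of $\delta$, and apply Lemma 6 with $\gamma=\delta/(8\Xi)$. Put
$$\chi(z)=\Xi\,\mu[\ell_z]/\mu[f_z],\qquad\Lambda_x=\Xi\,\Gamma(x,\cdot)/\mu(x).$$
Then $\mu(x)h_z(x)\,dz=\Xi P^w$. So (E1) and the domination in (E2) hold, with a value $\kappa=(L/\delta)^{Ck^3}$ that does not depend on $\mu$. Let $e(x)$ be the sum of the missing mass in (E2) and the integral in (E3). The two lemmas give $\mu[e]\le\delta/4$. For an arbitrary prior $\mu$, applying this to its average with the uniform prior gives $\mu[e]\le\delta/2$.

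Systems satisfying (E1) and the domination in (E2) can be averaged. One averages $\chi$, $\Lambda$, $\chi K$ and $\rho(d\sigma)K'$. The resulting vector $e$ is at most the average of the original vectors. Hence the vectors in $\mathbb R^{\mathcal X}$ that dominate some achievable $e$ form a convex set. If this set missed $\{e:\max_xe(x)<\delta\}$, a separating hyperplane would give a prior $\mu$ with $\mu[e]\ge\delta$ for every achievable $e$. We have just excluded this, so a $(\kappa,\delta)$-equivalence exists. ∎

## 4 Linear measurements

**Theorem 5** (Every linear inverse problem). *Let $a_1,\dots,a_d$ be the square roots of the eigenvalues of $A^\top A$, and let $r\le1/(1+\|A\|^2)$. In the linear setting,*
$$L^{-C}e^{c\Delta(A)}\le\mathsf Q(1/10)\le L^Ce^{C\Delta(A)}.$$
*The upper bound also holds for the number of real arithmetic operations.*

### 4.1 Reformulating the measurement

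Write $\psi=\log\cosh$ and $\Delta=\Delta(A)$. We use $\psi(t)\asymp\min(t^2,|t|)$ and $\psi(s+t)\le2\psi(s)+2\psi(t)$.

For $\alpha\in[0,\infty)^d$, let *channel $\alpha$* output
$$Y_i=x_i\tanh\alpha_i+\xi_i/\cosh\alpha_i.$$
Rotations preserve admissibility and accuracy, and coordinates of $z$ that are pure noise can be added or removed. So by the singular value decomposition and a rescaling of $z$, the label is the output of channel $\boldsymbol\tau=(\tau_i)$, where $\tau_i=\operatorname{arsinh}a_i$. A noisy point at level $\sigma$, after rescaling, is the output of the constant channel $\tau=\operatorname{arsinh}(1/\sigma)$.

In one coordinate, a weaker channel $\alpha$ is obtained from a stronger channel $\beta$ by the *garbling*
$$Y\mapsto kY+\sqrt{1-k^2}\,\xi,\qquad k=\tanh\alpha/\tanh\beta.\tag{5}$$

**Lemma 7** (An explicit equivalence). *If $A\ne0$, there is an $(e^{C(\Delta+1)},1/100)$-equivalence with $h=\ell$, in the averaged sense of Lemma 2, valid for all priors with $\mathbb EXX^\top\preceq3I$.*

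*Proof.* Let $\tau>0$ attain the minimum in $\Delta$. We define probability measures $\Lambda_x$ coordinate by coordinate. We then bound their KL divergences from the two measures $\ell K$ and $\varphi K'$ in (E1).

If $\tau_i\ge\tau-1$, draw $y$ from channel $\tau_i$, set $v=y$, and let $K,K'$ be the identity. The first divergence is zero. With $\theta=\cosh^2\tau/\cosh^2\tau_i$, the second is
$$\tfrac12\Big(\theta-1-\log\theta+x_i^2\,\frac{\sinh^2(\tau_i-\tau)}{\cosh^2\tau_i}\Big)\le C(1+x_i^2)\,\psi(\tau_i-\tau).$$
Here we used $|\log\theta|\le2|\tau_i-\tau|$, $\theta\le e^2$, and $\sinh(\tau_i-\tau)\le\cosh\tau_i$.

If $\tau_i<\tau-1$, draw $v$ from channel $\tau$ and obtain $y$ by (5). Let $K'$ be this garbling, and let $K(\cdot\mid y)=N(ky,1-k^2)$. The second divergence is zero. The first has the form $b_0+b_1x_i^2$ with $b_0,b_1\ge0$. Its mean under a standard Gaussian input is $I(X;V\mid Y)=\psi(\tau)-\psi(\tau_i)\le\tau-\tau_i$. It therefore obeys the same bound.

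So both total divergences have mean at most $C\Delta$. The positive part of a log density ratio has expectation at most the divergence plus one. Restrict $\Lambda_x$ to the set where both log ratios are at most $100(C\Delta+2)$, and apply Markov's inequality. ∎

### 4.2 Analyzing the queries

Now let $\mu=N(0,I)$, and let $\mathbb P_\alpha$ be the joint law of $X\sim\mu$ and the output $Y$ of channel $\alpha$. Then $Y$ is standard Gaussian, and $X_i=Y_i\tanh\alpha_i+\zeta_i/\cosh\alpha_i$ for a standard Gaussian $\zeta$ independent of $Y$.

We use a standard tail bound [11, Lemma 1], applied after diagonalization. Let $F$ be a sum of independent quadratic forms, each in two standard Gaussians, where the $i$-th has coefficients at most $b_i\le2$ in absolute value. Then
$$\mathbb P\Big(|F-\mathbb EF|>C\Big(\sqrt{s\textstyle\sum_ib_i^2}+s\Big)\Big)\le2e^{-s}.\tag{6}$$

The next lemma says that the output of one channel cannot be passed off as the output of a sharper one.

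**Lemma 8** (No sharpening). *Let $D=\sum_i\psi((\beta_i-\alpha_i)_+)$. There are sets $E\subseteq\mathbb R^{2d}$ and $E'\subseteq\mathbb R^d$ with $\mathbb P_\beta(E^c)\le2e^{-cD}$ and $\mathbb P(Y\notin E')\le2e^{-cD}$, such that*
$$\mathbb P_\alpha\big((X,y)\in E\mid Y=y'\big)\le e^{-cD}\qquad\text{for all }y\in\mathbb R^d,\ y'\in E'.$$

*Proof.* Consider a coordinate with $h=\beta-\alpha>0$. Write $s_\alpha,c_\alpha,t_\alpha$ for $\sinh\alpha,\cosh\alpha,\tanh\alpha$. Put
$$m=s_\beta c_\beta-s_\alpha c_\alpha,\qquad\theta=c_\alpha^2/c_\beta^2,\qquad\lambda=(c_\alpha/c_\beta)\sinh h,$$
$$F(x,y)=-\tfrac12(c_\beta^2-c_\alpha^2)x^2+mxy-\tfrac12mt_\beta y^2,\qquad F'(y')=\tfrac12\log\theta+\tfrac12\lambda t_\alpha y'^2.$$
A Gaussian integral gives
$$\log\mathbb E_\alpha[e^{F(X,y)}\mid Y=y']=\tfrac12\log\theta+\frac{(my+s_\alpha c_\alpha y')^2}{2c_\beta^2}-\tfrac12s_\alpha^2y'^2-\tfrac12mt_\beta y^2\le F'(y').$$
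The inequality follows from Cauchy–Schwarz, in the form $(my+s_\alpha c_\alpha y')^2\le s_\beta c_\beta(my^2+s_\alpha c_\alpha y'^2)$.

Under $\mathbb P_\beta$, substitution gives
$$F(X,Y)=\tfrac12\lambda t_\beta Y^2+(\lambda/c_\beta)Y\zeta-\tfrac12(1-\theta)\zeta^2.$$
We have $\lambda\le\tanh h$ and $1-\theta\le\min(1,2h)$. So the quadratic coefficients here and in $F'$ are at most $\min(1,h)$, whose square is $O(\psi(h))$. Moreover,
$$\mathbb E_\beta F-\mathbb EF'=\tfrac12\big(\sinh^2h/c_\beta^2+\theta-1-\log\theta\big)\ge c\,\psi(h).$$
For $\beta\le2$, the first term gives this bound. For $\beta>2$, concavity of $\tanh$ gives $-\log\theta\ge h\tanh\beta\ge0.9h$, so the remaining terms give it.

Sum $F$ and $F'$ over these coordinates, and let $g\ge cD$ be the gap between their means. Take $E=\{F\ge\mathbb E_\beta F-g/3\}$ and $E'=\{F'\le\mathbb EF'+g/3\}$. The first two claims follow from (6). The third follows from Markov's inequality applied to $e^F$. ∎

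*Proof of Theorem 5.* *Upper bound.* For $A=0$, run the model chain of Lemma 1. Otherwise apply Lemmas 1, 2 and 7 to the law $p'$ of $X'=X+L^{-6}\xi$. This gives error at most $0.06$ for $p'$. The labels of $X$ and $X'$ can be coupled to agree except with probability $\|A\|L^{-6}\sqrt d\le L^{-4}$. Also $\mathbb P(|X-X'|>r)\le L^{-4}$. The error for $p$ is thus at most $0.06+3L^{-4}<0.1$. All proposals and weights are explicit Gaussian expressions, which gives the bound on operations.

*Lower bound.* Let $Q=\mathsf Q(1/10)$, and suppose $Q<L^{-C}e^{c\Delta}$ with $C$ large and $c$ small. Then $\Delta$ is a large multiple of $\log L$. We apply Lemma 4 with $\omega=1/100$, so that $M\le e^{C_0c\Delta}$.

Under $\mathbb P_\alpha$, the log density of the posterior with respect to $\mu$ is
$$\sum_i\Big(\psi(\alpha_i)+\tfrac12t_i^2(Y_i^2-\zeta_i^2)+t_iY_i\zeta_i/\cosh\alpha_i\Big),\qquad t_i=\tanh\alpha_i.\tag{7}$$
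This is $\log S_z(X)$ for the label, and $\log R_v(X)$ for a noisy point.

Put $\mathcal I=\sum_i\psi(\tau_i)\ge\Delta$, and define $\tau_*$ by $d\psi(\tau_*)=\mathcal I$. Write $\Sigma(\tau)=d\tanh^2\tau$. Since $\tanh^2=1-e^{-2\psi}$, concavity gives $\sum_i\tanh^2\tau_i\le\Sigma(\tau_*)\le2\mathcal I$.

Define $h_0\in(0,\tau_*)$ by $d\psi(h_0)=\Delta/8$, and put $\tau_\pm=\tau_*\pm h_0$. Suppose $h=|\tau-\tau_*|\ge h_0$, and let $\bar\tau=\max(\tau,\tau_*)\ge h$. Then
$$|d\psi(\tau)-\mathcal I|\ge\tfrac12dh\tanh\bar\tau\ge c\big(\sqrt{\Delta\,\Sigma(\bar\tau)}+\Delta\big).$$
The first step uses concavity of $\tanh$. The second uses $h^2\ge2\psi(h)$ and $h\tanh h\ge\psi(h)$.

Let $s=c_1\Delta$ and $b=C(\sqrt{s\Sigma(\tau_*)}+s)$, with the constant $C\ge1$ of (6). For a small absolute $c_1$ we have $s\le b\le\mathcal I/2$. By (6) and (7), each of the following then fails with probability at most $2e^{-s}$:
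$$|\log S_z-\mathcal I|\le b;\qquad\log R_v\ge\mathcal I+3b\ \text{ if }\tau\ge\tau_+;\qquad\log R_v\le\mathcal I-3b\ \text{ if }\tau\le\tau_-.\tag{8}$$
Let $T_0$ be the first event. Since $\sum_i\psi(\tau_i-\tau_*)\ge\Delta$, one of two cases holds.

*Case A: $\sum_i\psi((\tau_i-\tau_*)_+)\ge\Delta/2$.* Then $\sum_i\psi((\tau_i-\tau_+)_+)\ge\Delta/8$. Apply Lemma 8 with $\beta=\boldsymbol\tau$ and $\alpha=\tau_+$, and write $\eta=e^{-cD}$ for its bound. Take $T=T_0\cap E$ and $N=\lceil e^{\mathcal I+b}\rceil$.

- For $\tau\le\tau_+$, the point $v$ is a garbling of the output $Y_+$ of channel $\tau_+$. Let $G$ require $\mathbb P(Y_+\notin E'\mid v)\le\sqrt\eta$, which fails with probability at most $2\sqrt\eta$. For such $v$ we get $N\mu(T_z\cap V_v)\le M\,\mathbb P(X\in T_z\mid v)\le2M\sqrt\eta$. For other $v$ the window is empty.
- For $\tau>\tau_+$, let $G$ be the second event in (8). Since $\mu[R_v]=1$, we get $N\mu(V_v)\le2e^{-2b}$.

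*Case B: $\sum_i\psi((\tau_*-\tau_i)_+)\ge\Delta/2$.* Then $\sum_i\psi((\tau_--\tau_i)_+)\ge\Delta/8$. Apply Lemma 8 with $\beta=\tau_-$ and $\alpha=\boldsymbol\tau$, and define $\eta$ as before. Take $T=T_0\cap\{z\in E'\}$ and $N=\lfloor e^{\mathcal I-b}\rfloor$.

- For $\tau\ge\tau_-$, garble $v$ into an output $Y_-$ of channel $\tau_-$. Let $G$ require $\mathbb P((x,Y_-)\in E\mid v)\ge1/2$, which fails with probability at most $4\eta$. Averaging Lemma 8 over $Y_-$ gives $\mu^{z,0}(T_z\cap V_v)\le2\eta$.
- For $\tau<\tau_-$, let $G$ be the third event in (8). The window is empty, because $2M<e^{2b}$.

A ball of radius $r$ has $\mu$-mass at most $r^d\le e^{-2\mathcal I}$. So in either case, the quantity to be bounded for a ball is at most $2e^{\mathcal I+b}e^{-2\mathcal I}\le2e^{-\mathcal I/2}$.

Also $N\ge100d^2$. The second-moment matrix of $\mu_N$ has expected squared Frobenius distance $d(d+1)/N$ from the identity. Hence $\frac12\mu+\frac12\mu_N$ is admissible with probability at least $0.99$.

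For an absolute $c_2>0$, we have shown that $T$ and $G$ each fail with probability at most $4e^{-c_2\Delta}$, and that (A) or (B) holds with $\alpha=2Me^{-c_2\Delta}$. Choose the constant $c$ in the theorem so that $M\le e^{c_2\Delta/4}$. Lemma 4 then gives $1/10\ge0.9/6-0.01-0.02$, a contradiction. ∎

## 5 Pixelwise likelihoods

Let $\mathcal X=\{0,\dots,q-1\}^d$, and pass each coordinate independently through a fixed channel. Two channels on $q$ symbols are *equivalent* if the random posterior under a uniform input has the same law for both. This is Blackwell equivalence [3]. We count the noiseless channel as Gaussian with $\sigma=0$, and the uninformative channel as Gaussian with $\sigma=\infty$. In this section constants may depend on $q$, $w$ and the channel.

**Theorem 6** (Polynomial or exponential). *We have $\mathsf Q(\delta)\le(L/\delta)^C$ in the following two cases:*

- *$w=0$, and the channel is equivalent to $x+\sigma\xi$ for some $\sigma\in[0,\infty]$;*
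- *$w>0$, and this holds with $\sigma\in\{0,\infty\}$.*

*In every other case, $\mathsf Q(1/10)\ge e^{cd}$ for all large $d$.*

We first treat $w=0$, and then the additional obstruction for $w>0$.

**Lemma 9** (Non-Gaussian channels). *If $w=0$ and the channel is equivalent to no Gaussian channel $x+\sigma\xi$, then $\mathsf Q(1/10)\ge e^{cd}$ for large $d$.*

*Proof.* Let $\mu$ be uniform. Represent a one-pixel posterior $\pi$ by the unit vector $\sqrt\pi\in\mathbb R^q$. Let $\mathcal A$ be its law under the given channel, and $\mathcal B_\sigma$ its law under Gaussian noise. The map $\sigma\mapsto\mathcal B_\sigma$ is weakly continuous on the compact interval $[0,\infty]$. So the Wasserstein distance $W_1(\mathcal A,\mathcal B_\sigma)$ is at least some $3b>0$ for all $\sigma$.

Call $z$ or $v$ *typical* if the empirical law of its $d$ pixel posteriors is within $b$ of $\mathcal A$ or $\mathcal B_\sigma$, respectively. This fails with probability at most $Ce^{-cd}$, uniformly in $\sigma$, by Hoeffding's inequality over a finite net of Lipschitz functions. For typical $z$ and $v$, the average of $|\sqrt{\pi_{z_i}}-\sqrt{\pi_{u_i}}|$ is at least $b$. Hence the full posteriors satisfy
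$$\sum_x\sqrt{\pi_z(x)\pi_v(x)}=\prod_i\Big(1-\tfrac12\big|\sqrt{\pi_{z_i}}-\sqrt{\pi_{u_i}}\big|^2\Big)\le e^{-b^2d/2}.$$

Let $\iota<\log q$ be the mutual information of one pixel. Fix $0<\theta<\min(b^2/4,\log q-\iota)$. Let $T$ require that $z$ is typical and $|\log S_z(x)-\iota d|\le\theta d$. Its probability tends to one by the law of large numbers. Let $G$ require that $v$ is typical, and take $N=\lceil e^{(\iota+\theta)d}\rceil$.

On $T_z\cap V_v$, the quantity $N\mu(x)$ is at most both $2e^{2\theta d}\pi_z(x)$ and $M\pi_v(x)$. Thus $N\mu(T_z\cap V_v)\le\sqrt{2M}\,e^{-b^2d/4}$. For a ball the bound is $Nq^{-d}$, which is also exponentially small. Case (A) of Lemma 4, with $\omega=1/100$, now excludes $Q\le e^{cd}$ for small $c$. ∎

Call the channel *flat* if, for almost every output, all its nonzero likelihood values are equal.

**Lemma 10** (Unstable tilts). *If $w>0$ and the channel is not flat, then for large $d$ no sampler has error at most $1/10$ for all priors and all $e^{-cd}$-accurate estimates, however many queries it makes.*

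*Proof.* There are two symbols whose output densities $a(z),b(z)$ are positive and different on a set of positive measure. Call the symbols $0$ and $1$. On $\Omega=\{ab>0\}$, put $t=b/a$. Then
$$\int_\Omega a\,(t^{1+w}+t^{-w}-t-1)=\int_\Omega a\,(t^w-1)(t-t^{-w})>0.$$
After swapping the symbols if necessary, we get $\int_\Omega at^{1+w}>\int_\Omega b$.

Let $\nu_s=(1-s)\delta_0+s\delta_1$, and use $\ell_z,f_z$ for a single pixel. Put
$$\Psi(s)=\int\nu_s[\ell_z]\,\frac{b(z)^{1+w}}{\nu_s[f_z]}\,dz.$$
The integrand equals $b$ where $a=0$, and tends to $at^{1+w}$ on $\Omega$ as $s\to0$. By Fatou's lemma, $\Psi(s)>1$ for some $s\in(0,1)$. The function
$$s'\mapsto\int\nu_s[\ell_z]\log\frac{\nu_{s'}[f_z]}{\nu_s[f_z]}\,dz$$
vanishes at $s$, and its derivative there is $(\Psi(s)-1)/(1-s)>0$. So it equals some $2\theta>0$ at some $s'\in(s,1)$.

Take $p=\nu_s^{\otimes d}$ and $p'=(1-e^{-\theta d})p+e^{-\theta d}\nu_{s'}^{\otimes d}$, and draw $Z$ under $p$. By the law of large numbers, the second component carries $1-o(1)$ of the mass of $p'^{Z,w}$, with probability $1-o(1)$.

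The tilts of the two components are product measures. In each coordinate, the probability of symbol $1$ is at least as large under $s'$, and it is strictly larger when $Z_i\in\Omega$. So with probability $1-o(1)$ their expected numbers of ones differ by order $d$, while the fluctuations are $O(\sqrt d)$. Hence $\mathbb E\,\mathrm{TV}(p^{Z,w},p'^{Z,w})\to1$. Since $\mathrm{TV}(p,p')\le e^{-\theta d}$, Lemma 3 completes the proof. ∎

*Proof of Theorem 6.* If $\sigma=0$, the label determines $x$. If $\sigma=\infty$, the tilt is the prior. For $w=0$ and any other Gaussian-equivalent channel, couple $z_i$ and $u_i$ under the uniform input so that their posteriors agree. The two disintegrations of this coupling give a $(1,0)$-equivalence, and Theorem 4 applies.

Lemmas 9 and 10 cover all remaining cases except flat channels with $w>0$. For these, the tilt equals the posterior. A flat channel has finitely many possible pixel posteriors, so it is not equivalent to Gaussian noise with $0<\sigma<\infty$. Lemma 9 therefore applies. ∎

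## 6 Other noising processes

The argument uses little about Gaussian noise. On the grid, consider two other families of channels, with levels $t\in\{0,\dots,d\}$.

- *Autoregressive models.* The output $v$ hides the last $t$ coordinates, and $g_v(x)$ is the one-hot encoding of the first hidden symbol.
- *Masked diffusion models.* The output $v$ hides a uniformly random set of $t$ coordinates, and $g_v(x)$ is the coordinatewise one-hot encoding of $x$.

Let $\varphi_v(x)$ be the probability of $v$ given $x$ and the level. An estimate is $\varepsilon$-accurate if it is within $\varepsilon$ of $\mathbb E[g_v(X)\mid v]$ in $L^2$ at each level $t\ge1$. Define $\mathsf Q$ and $\kappa$ as before, using these channels.

**Theorem 7.** *Theorem 4 holds for both families. For masked diffusion and $w=0$, a pixelwise channel has polynomial complexity if it is equivalent to an erasure channel, and complexity $e^{\Omega(d)}$ otherwise.*

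*Proof.* In each family the levels form a Markov chain from $X$ to the fully hidden string. Its exact reverse step fills one hidden coordinate from its posterior marginal. Using instead the estimate, projected onto the simplex, changes the law of the chain by at most $d\sqrt q\,\varepsilon$ in $L^1$. The last paragraph of the proof of Lemma 1 then gives (1).

In Section 3.2, take $B=\sqrt d$ and $\mathcal S=\{1,\dots,d\}$. No projection is needed, and there are no other noise levels to answer. Queries with $\mu[\varphi_v]=0$ receive the answer zero. Level $0$ is the noiseless channel used in Lemma 6. The rest of Section 3 uses no further property of the noise.

For the second claim, independent erasure is the masking channel with a binomial level. The coupling in the proof of Theorem 6 therefore gives $\kappa=1$. For the lower bound, repeat Lemma 9 with the compact family of erasure rates in $[0,1]$. At level $t$, the empirical law of the pixel posteriors concentrates around the law for rate $t/d$, by Hoeffding's inequality given the mask. ∎

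In particular, Gaussian and masked diffusion models each need exponentially many queries to undo the other's noise.

## 7 Conclusion

A learned diffusion model can sample tilts for every prior exactly when the tilted likelihood is, up to polynomial factors, the corruption it was trained to undo. For linear measurements the cost is an explicit function of the singular values. For pixelwise likelihoods it is either polynomial or exponential. In particular, no correction to guidance that only queries the prior's scores can efficiently recover the tilt for a nontrivial pixelwise likelihood and fixed $w>0$.

These results concern black-box access and worst-case priors, and the hard priors may have very long descriptions. It is open whether the same classification holds, under cryptographic assumptions, for scores computed by small networks. The sharp constant in the exponent of Theorem 5 is also open.
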